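# The Worst-Case Size of Semidefinite-Representable Robust Control Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a robust control Lyapunov function (CLF) must be if its epigraph may be described by any linear or semidefinite program with auxiliary variables. For linear systems with $n$ states, multiplicative uncertainty with $m$ vertices, and contraction rate $\lambda$, the worst-case size of a CLF with full-dimensional domain is $n^{\Theta(1+\rho)}$, where $\rho=\log m/\log(1/\lambda)$. This holds for large $n$, $\rho\le n^{1/3}$ and $\lambda\ge n^{-c}$, with an absolute constant $c>0$. For known dynamics and additive box disturbances, we construct constrained systems with a fixed contraction rate on which every convex robust control invariant set has size $2^{\Omega(n)}$. In both settings, scenario trees attain the lower bound up to a constant factor in the exponent. The bounds need no complexity-theoretic assumption. They also apply to recursively feasible model predictive controllers whose constraints are linear matrix inequalities in the state and the decision variables.

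**Keywords:** Linear Systems, Control Lyapunov Functions, Polyhedral Computing, Robust Model Predictive Control, Extended Formulations

## 1 Introduction

Polyhedral functions suffice to certify robust stabilizability of linear systems with polytopic uncertainty [5]. Houska, Müller and Villanueva [1] have shown that such functions can be optimized by one convex program, once the face configuration of the epigraph is fixed. Suitable configurations approximate all compact convex sets [3]. The program in [1], however, has a constraint for every pair of a facet and a vertex. Whether polyhedral design scales to many states, the prospect raised in [2], therefore depends on whether small CLFs exist.

Counting facets and vertices does not settle this question, because a set with very many faces can be the projection of a simple one. Robust model predictive control (MPC) relies on this fact: its feasible set is invariant, but is only given as a projection of the online constraints. The scenario trees of Scokaert and Mayne [6] represent this set at a cost that is exponential in the horizon. Linear matrix inequalities (LMIs) [7], affine disturbance feedback [8], and tubes [9] give smaller but conservative representations. Could a better parameterization be small and still succeed on every system that is controllable with a given robustness margin?

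Existing negative results in control address other questions. Tsitsiklis and Blondel [10] prove hardness of approximating the joint spectral radius, and Villanueva and Houska [4] prove coNP-completeness of verifying control invariance. These results concern computation rather than the existence of a small representation. Ahmadi and Jungers [11] show that the degree of a polynomial Lyapunov function, the number of facets of a polytopic one, and the number of pieces of a piecewise quadratic one cannot be bounded in terms of the dimension. Their result treats particular classes and does not fix the stability margin. On the positive side, the hierarchies of Blondel and Nesterov [12] and of Parrilo and Jadbabaie [13] certify stability at a size that depends on this margin.

The tools needed here come from the theory of extended formulations [14, 15, 16]. Lee, Raghavendra and Steurer [17] obtained the first superpolynomial semidefinite lower bounds for explicit polytopes, by transferring sum-of-squares lower bounds. Kothari, Meka and Raghavendra [18] proved a sharper transfer for linear programs using inner products. Exponential semidefinite lower bounds, including bounds for approximations, have appeared recently [19]. These results concern prescribed sets. In control, the designer chooses both the set and the feedback law, and all choices must be excluded.

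### 1.1 Contribution

The main results are Theorems 3 and 4.

- Theorem 3 treats multiplicative uncertainty. In the parameter range stated in the abstract, it determines the worst-case size of a robust CLF with full-dimensional domain, up to a constant in the exponent, jointly in $n$, $m$ and $\lambda$. For example, the size is $n^{\Theta(\log n)}$ for $m=n$ and $\lambda=1/2$. Thus polynomial size is impossible even for systems that halve a norm at every step.
- Theorem 4 treats known dynamics with an additive disturbance in a cube with $m$ vertices. Suppose that a $(1-\varepsilon)$-contractive set contains a fixed small multiple of the state constraint set. For small $\varepsilon$, the worst-case size of an invariant set is $m^{\Theta(1/\varepsilon)}$, up to a factor equal to the number of constraints.

The upper bounds use linear inequalities only, while the lower bounds allow arbitrary LMIs. Apart from standard convex analysis and Hoeffding's inequality, the proofs use one external result, Proposition 1.

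### 1.2 Overview

- Section 2 defines robust CLFs and their size.
- Section 3 constructs contractive sets from scenario trees.
- Section 4 proves a lower bound for semidefinite representations.
- Section 5 proves the two main theorems.
- Section 6 derives consequences for CLF and MPC design.
- Section 7 concludes the paper.

### 1.3 Preliminaries and Notation

Logarithms are to base $2$. The symbol $\oplus$ denotes the Minkowski sum, $\mathbf 1$ the vector of ones, and $\|\cdot\|_F$ the Frobenius norm. We abbreviate "symmetric positive semidefinite" by PSD. Functions on $\{\pm1\}^k$ are identified with multilinear polynomials, and $z^S=\prod_{i\in S}z_i$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Robust Control Lyapunov Functions

### 2.1 Uncertain Linear Systems

As in [1], consider

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb X\subseteq\mathbb R^n,\quad u_t\in\mathbb U\subseteq\mathbb R^{n_u}.\tag{1}$$

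The sets $\mathbb X$ and $\mathbb U$ are closed and convex and contain the origin. The unknown triples $(A_t,B_t,w_t)$ belong to

$$\mathbb D=\operatorname{conv}\{(A^l,B^l,w^l)\mid l=1,\dots,m\},\qquad m\ge2,$$

where repetitions are allowed. The points $Ax+Bu+w$ with $(A,B,w)\in\mathbb D$ are the *successors* of $(x,u)$.

**Definition 1.** A non-empty bounded convex set $P\subseteq\mathbb X$ is *robust control invariant* (RCI) if every $x\in P$ has an input $u\in\mathbb U$ with all successors in $P$. A compact convex set $P\subseteq\mathbb X$ with $0\in P$ is *$\lambda$-contractive* if the successors can be placed in $\lambda P$.

RCI sets need not be closed here. This only strengthens the lower bounds.

**Definition 2.** Let $L:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R_+$ be convex. A *robust $L$-CLF* is a non-negative closed convex function $M$ with the following properties. Its domain is a compact subset of $\mathbb X$, it vanishes somewhere, and every $x\in\operatorname{dom}(M)$ has an input $u\in\mathbb U$ such that

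$$L(x,u)+M(x^+)\le M(x)\qquad\text{for all successors }x^+.$$

This is the notion used in [1].

### 2.2 Size of a Representation

**Definition 3.** For a convex set $K$, let $\operatorname{sdp}(K)$ be the least $d$ such that

$$K=\{x\mid\exists y:\ F(x,y)\succeq0,\ E(x,y)=0\},\tag{2}$$

where $E$ and $F$ are affine and $F$ takes values in the symmetric $d\times d$ matrices. If no such $d$ exists, $\operatorname{sdp}(K)=\infty$. Requiring $F$ to be diagonal defines $\operatorname{lp}(K)\ge\operatorname{sdp}(K)$.

Auxiliary variables and equations are not counted, and the coefficients are arbitrary real numbers. Convex quadratic and second-order cone constraints are covered through Schur complements.

The domain of a robust $L$-CLF is an RCI set and a projection of the epigraph. Hence

$$\operatorname{sdp}(\operatorname{epi}(M))\ge\operatorname{sdp}(\operatorname{dom}(M)),\tag{3}$$

and a lower bound for RCI sets applies to CLFs for every stage cost.

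## 3 Upper Bounds via Scenario Trees

The following construction combines the classical backward recursion [5, 6] with a Minkowski average.

**Theorem 1.** *Let $\mathbb X$ be a polytope and $\mathbb U$ a polyhedron, given by $h$ inequalities in total. Let $X$ be $\lambda$-contractive with $\kappa^{-1}\mathbb X\subseteq X$, where $0<\lambda<1<\kappa$. Then there is a $\sqrt\lambda$-contractive polytope $P\supseteq X$ with*

$$\operatorname{lp}(P)\le4h\,m^T,\qquad T=\left\lceil\frac{2\log\kappa}{\log(1/\lambda)}\right\rceil.$$

**Proof.** Set $P_0=\mathbb X$ and

$$P_{t+1}=\{x\in\mathbb X\mid\exists u\in\mathbb U\ \forall l:\ A^lx+B^lu+w^l\in\lambda P_t\}.$$

By induction, $P_t$ is a polytope containing $X$. Since $\operatorname{lp}(P_{t+1})\le h+m\operatorname{lp}(P_t)$, we have $\operatorname{lp}(P_t)\le2hm^t$.

Let $\theta_t=\theta_0\lambda^{-t/2}$, normalized by $\sum_{t=1}^T\theta_t=1$, and put $P=\bigoplus_{t=1}^T\theta_tP_t$. Then $X\subseteq P\subseteq\mathbb X$ and $\operatorname{lp}(P)\le4hm^T$.

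For $x=\sum_t\theta_tx_t$ with $x_t\in P_t$, apply the same convex combination of the corresponding inputs. All successors lie in

$$\bigoplus_{t=1}^T\lambda\theta_tP_{t-1}=\sqrt\lambda\,\bigoplus_{t=0}^{T-1}\theta_tP_t.$$

Finally, $\theta_0=\lambda^{T/2}\theta_T\le\theta_T/\kappa$, so that $\theta_0P_0\subseteq\theta_TX\subseteq\theta_TP_T$. The successors therefore lie in $\sqrt\lambda P$. ∎

## 4 Lower Bounds via Semidefinite Factorization

### 4.1 Parity Equations

We use the following theorem of Grigoriev [20] and Schoenebeck [21].

**Proposition 1.** *There is a constant $\alpha\in(0,1/2]$ with the following property. Draw $8k$ monomials $g_j=\sigma_jz^{S_j}$, with independent uniform signs $\sigma_j$ and three-element sets $S_j\subseteq\{1,\dots,k\}$. With probability tending to one as $k\to\infty$, there is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2\lfloor\alpha k\rfloor$ on $\{\pm1\}^k$ such that*

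$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}g_j=1\ \text{ for all }j,\qquad\tilde{\mathbb E}f^2\ge0\ \text{ if }\deg f\le\alpha k.\tag{4}$$

Let $g$ be the average of the $g_j$. By Hoeffding's inequality and a union bound,

$$|g(z)|\le\tfrac12\qquad\text{for all }z\in\{\pm1\}^k\tag{5}$$

with probability at least $1-2^{k+1}e^{-k}$. Thus there is a constant $k_0\ge\max\{8,3/\alpha\}$ such that, for each $k\ge k_0$, we can fix an instance satisfying both (4) and (5).

Applying (4) to $f=z^S\pm z^{S'}$ shows that $|\tilde{\mathbb E}z^S|\le1$ wherever $\tilde{\mathbb E}$ is defined. We extend $\tilde{\mathbb E}$ by zero to the remaining monomials.

The discrepancy between (4) and (5) can be amplified using few monomials.

**Lemma 1.** *Let $k\ge k_0$ and let $s\ge1$ be an integer with $3s\le\alpha k$. There are $2(k+1)4^s$ signed monomials of degree at most $3s$ whose average $g^{(s)}$ satisfies*

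$$\tilde{\mathbb E}g^{(s)}=1\qquad\text{and}\qquad|g^{(s)}(z)|\le2^{1-s}\ \text{ for all }z.$$

**Proof.** We have $\tilde{\mathbb E}(1-g_j)^2=0$. The Cauchy–Schwarz inequality gives $\tilde{\mathbb E}[(1-g_j)f]=0$ whenever $\deg f\le\alpha k$. By induction, $\tilde{\mathbb E}$ equals one on every product of $s$ of the $g_j$.

Draw $2(k+1)4^s$ such products, with all factors independent and uniform. At a fixed $z$, their average has mean $g(z)^s$. It deviates from this mean by more than $2^{-s}$ with probability at most $2e^{-(k+1)}$. A union bound over $z$, together with (5), completes the proof. ∎

### 4.2 Factorizations

The next lemma is the standard factorization theorem [14, 15, 16], with a rescaling of the kind used in [22].

**Lemma 2.** *Let $\operatorname{sdp}(K)=d<\infty$. Consider finitely many points $x_\xi\in K$ and finitely many affine functions $\ell_\eta$ that are non-negative on $K$, with $\ell_\eta(x_\xi)\le\Delta$. There are PSD matrices $U_\xi$ and $V_\eta$ such that*

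$$\ell_\eta(x_\xi)=\operatorname{tr}(U_\xi V_\eta),\qquad\|U_\xi\|_F\le\Delta,\qquad\|V_\eta\|_F\le d+1.$$

**Proof.** Restrict (2) to the affine hull of its feasible pairs $(x,y)$. On this hull, the range of $F$ is contained in its range at a relative interior feasible point. After compressing $F$ to that range, Slater's condition holds.

By conic duality, $\ell_\eta=\operatorname{tr}(FY_\eta)+c_\eta$ on the hull, with $Y_\eta\succeq0$ and $c_\eta\ge0$. Evaluating $F$ at a feasible pair above $x_\xi$ gives factors $U_\xi=\operatorname{diag}(F,1)$ and $V_\eta=\operatorname{diag}(Y_\eta,c_\eta)$ of order at most $d+1$.

If all $V_\eta$ vanish, take all factors to be zero. Otherwise, compress the factors to the sum of the ranges of the $V_\eta$. Let $\bar V\succ0$ maximize the determinant on their convex hull. After a congruence of the $V_\eta$, and the inverse congruence of the $U_\xi$, we have $\bar V=I$.

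First-order optimality gives $\operatorname{tr}V_\eta\le\operatorname{tr}I\le d+1$. Moreover, $\operatorname{tr}U_\xi=\operatorname{tr}(U_\xi\bar V)\le\Delta$. The Frobenius norm of a PSD matrix is at most its trace. ∎

From now on, fix the absolute constants

$$b=\lceil12/\alpha\rceil,\qquad\Lambda=2^{b/4}.$$

Let $\mathbb F=\{0,1\}^b$, with addition and inner product $\langle\cdot,\cdot\rangle$ modulo two, and let $\mathbb F_*=\mathbb F\setminus\{0\}$. The symbol $\mathbb E$ denotes a uniform average.

**Lemma 3.** *Let $\Gamma(\eta)$, $\eta\in\mathbb F$, be PSD matrices of a common order. There are PSD matrices $\Gamma'(\xi)$, $\xi\in\mathbb F_*$, of twice that order such that, for $z=\pm1$,*

$$\begin{pmatrix}I\\ z\Lambda^{-1}I\end{pmatrix}^{\!\top}\Gamma'(\xi)\begin{pmatrix}I\\ z\Lambda^{-1}I\end{pmatrix}=\mathbb E\left[\Gamma(\eta)\ \middle|\ (-1)^{\langle\xi,\eta\rangle}=z\right],\tag{6}$$

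*and $\mathbb E_\xi\|\Gamma'(\xi)\|_F^2\le4\,\mathbb E_\eta\|\Gamma(\eta)\|_F^2$.*

**Proof.** Put $\hat\Gamma(\xi)=\mathbb E_\eta[(-1)^{\langle\xi,\eta\rangle}\Gamma(\eta)]$, and fix $\xi\ne0$. The right side of (6) is the PSD matrix $\hat\Gamma(0)+z\hat\Gamma(\xi)$. Write its PSD square root as $G_0+zG_1$. Then

$$G_0^2+G_1^2=\hat\Gamma(0),\qquad G_0G_1+G_1G_0=\hat\Gamma(\xi).$$

With $G=(G_0\ \ \Lambda G_1)$, the matrix $\Gamma'(\xi)=G^\top G$ satisfies (6).

Work in an orthonormal eigenbasis of $G_1$, with eigenvalues $\gamma_i$. Since $G_0\pm G_1\succeq0$, we have $(G_0)_{ii}\ge|\gamma_i|$. Therefore

$$|\hat\Gamma(\xi)_{ii}|=2|\gamma_i|(G_0)_{ii}\ge2\gamma_i^2.$$

It follows that $\|G_1^2\|_F\le\frac12\|\hat\Gamma(\xi)\|_F$, a special case of the square root inequality in [23]. Consequently,

$$\|\Gamma'(\xi)\|_F=\|GG^\top\|_F=\|G_0^2+\Lambda^2G_1^2\|_F\le\|\hat\Gamma(0)\|_F+\tfrac12\Lambda^2\|\hat\Gamma(\xi)\|_F.$$

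By Parseval's identity, $\sum_{\xi\in\mathbb F}\|\hat\Gamma(\xi)\|_F^2=\mathbb E\|\Gamma\|_F^2$. Taking root mean squares over $\xi\in\mathbb F_*$ gives

$$\big(\mathbb E\|\Gamma'\|_F^2\big)^{1/2}\le\left(1+\frac{2^{b/2}}{2\sqrt{2^b-1}}\right)\big(\mathbb E\|\Gamma\|_F^2\big)^{1/2}.$$

The factor in parentheses is at most two. ∎

### 4.3 A Size Bound for Convex Sets

For words $\xi,\eta\in\mathbb F^k$, define $z(\xi,\eta)\in\{\pm1\}^k$ by $z_i(\xi,\eta)=(-1)^{\langle\xi_i,\eta_i\rangle}$.

**Theorem 2.** *Let $k\ge k_0$. Let a convex set $K$ contain points $x_\xi$, $\xi\in\mathbb F_*^k$. Let $\ell_\eta$, $\eta\in\mathbb F^k$, be affine and non-negative on $K$, with $\ell_\eta(x_\xi)\le\Delta$. Define*

$$f_\xi(z)=\mathbb E_\eta\left[\ell_\eta(x_\xi)\mid z(\xi,\eta)=z\right].$$

*If $\tilde{\mathbb E}f_\xi\le-\delta<0$ for all $\xi\in\mathbb F_*^k$, then $\operatorname{sdp}(K)\ge2^k\delta/\Delta-1$.*

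**Proof.** Assume $d=\operatorname{sdp}(K)<\infty$, and take the factors from Lemma 2.

*Part I: elimination of $\eta$.* Start from $\Gamma^0(\eta)=V_\eta$. Given the PSD family $\Gamma^{i-1}(\xi_1,\dots,\xi_{i-1};\eta_i,\dots,\eta_k)$, apply Lemma 3 in the variable $\eta_i$, separately for each value of the other arguments. This defines $\Gamma^i(\xi_1,\dots,\xi_i;\eta_{i+1},\dots,\eta_k)$.

Each step multiplies the mean squared Frobenius norm by at most four. Hence there is a word $\xi$ for which $\Gamma=\Gamma^k(\xi)$ satisfies

$$\|\Gamma\|_F\le2^k(d+1).$$

Fix this word. The blocks of $\Gamma$ are indexed by pairs of subsets $S,S'$ of $\{1,\dots,k\}$. Conditionally on $z(\xi,\eta)=z$, the $\eta_i$ are independent. Since the left side of (6) is linear in $\Gamma'$, we can apply (6) successively for $i=1,\dots,k$ and obtain

$$\mathbb E_\eta[V_\eta\mid z(\xi,\eta)=z]=\sum_{S,S'}\Lambda^{-|S|-|S'|}z^Sz^{S'}\,\Gamma_{S,S'}.$$

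*Part II: a sum of squares.* Set $Q_{S,S'}=\operatorname{tr}(U_\xi\Gamma_{S,S'})$. The matrix $Q$ is PSD because $\Gamma$ and $U_\xi$ are PSD. Moreover,

$$\|Q\|_F\le\|U_\xi\|_F\|\Gamma\|_F\le2^k(d+1)\Delta$$

and

$$f_\xi(z)=\sum_{S,S'}\Lambda^{-|S|-|S'|}Q_{S,S'}\,z^Sz^{S'}.$$

The terms with $|S|\le\alpha k$ and $|S'|\le\alpha k$ come from a principal submatrix of $Q$. They form a sum of squares of polynomials of degree at most $\alpha k$, on which $\tilde{\mathbb E}$ is non-negative.

*Part III: the remainder.* In every other term, $\Lambda^{-|S|-|S'|}\le\Lambda^{-\alpha k}\le8^{-k}$. The matrix $Q$ has $4^k$ entries, so their absolute values sum to at most $2^k\|Q\|_F$. Since $\tilde{\mathbb E}$ is bounded by one on monomials,

$$-\delta\ge\tilde{\mathbb E}f_\xi\ge-8^{-k}\,2^k\|Q\|_F\ge-2^{-k}(d+1)\Delta.\qquad∎$$

**Remark 1.** The passage from sums of squares to factorizations follows the strategy of [17], and inner products are used for this purpose in [18]. Smoothing square roots one coordinate at a time, with exponential Fourier weights, is an idea that I associate with recent work on the PSD rank of matching polytopes, although I cannot supply a precise reference. No priority is claimed for this technique or for exponential bounds on prescribed sets; see also [19]. Theorem 2 is proved in full because Section 5 needs this form of it, in which the points $x_\xi$ may be selected by an unknown controller.

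## 5 The Size of Robust CLFs

Both constructions below use the uncertainty in two phases. In the first, it spells out a word $\xi$ and drives the state to a point $x_\xi$ of the invariant set. In the second, it spells out a word $\eta$, and invariance yields an inequality $\ell_\eta\ge0$ that holds on the whole set.

For $S\subseteq\{1,\dots,k\}$, we write $\xi_S\in\mathbb F^S$ for the restriction of a word. The inner product extends to $\mathbb F^S$ by summation modulo two.

### 5.1 Multiplicative Uncertainty

**Assumption 1.** All $w^l$ vanish, the origin is interior to $\mathbb X\times\mathbb U$, and some $\lambda$-contractive set has the origin in its interior.

**Theorem 3.** *Let $n,m\ge2$, $\lambda\in[1/n,1)$ and $\rho=\log m/\log(1/\lambda)$. There are absolute constants $c>0$ and $n_0$ for which the following statements hold.*

1. *Let Assumption 1 hold and let $L\ge0$ be convex with $L(0,0)=0$. Then there is a positive definite, piecewise affine robust $L$-CLF $M$, whose domain is a neighborhood of the origin, with*
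$$\operatorname{lp}(\operatorname{epi}(M))\le8n^{1+3\rho}+3.$$

2. *If $n\ge n_0$, $\lambda\ge n^{-c}$ and $\rho\le n^{1/3}$, then there is a system satisfying Assumption 1 such that*
$$\operatorname{sdp}(P)\ge n^{c(1+\rho)}$$
*for every RCI set $P$ with non-empty interior. The same bound holds, for every $L$, for the epigraph of every robust $L$-CLF whose domain has non-empty interior.*

**Proof.** Write $\vartheta=\log(1/\lambda)$.

*Part I: the upper bound.* Let $X$ be the set from Assumption 1. The symmetric set $X'=X\oplus(-X)$ is $\lambda$-contractive if the constraints are dropped. By Auerbach's lemma, there is a parallelotope $\Pi$ with $X'\subseteq\Pi\subseteq nX'$.

Apply Theorem 1 with state constraint set $\Pi$, unconstrained inputs, $h=2n$ and $\kappa=n$. Since $\vartheta\le\log n$, the depth is at most $3\log n/\vartheta$. We obtain a $\sqrt\lambda$-contractive polytope $P$ with $\operatorname{lp}(P)\le8n^{1+3\rho}$.

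The dynamics are homogeneous. We can therefore shrink $P$ until its vertices $v_i$ lie in $\mathbb X$ and their contracting inputs $u_i$ lie in $\mathbb U$. Let $M$ equal $C_L$ times the gauge of $P$ on $P$, and $\infty$ elsewhere, where $C_L>0$ satisfies

$$C_L(1-\sqrt\lambda)\ge\max_iL(v_i,u_i).$$

A point of gauge $t\le1$ has the form $t\sum_i\theta_iv_i$ with convex weights $\theta_i$. The input $t\sum_i\theta_iu_i$ has stage cost at most $t\max_iL(v_i,u_i)$, and all successors have gauge at most $\sqrt\lambda\,t$. Hence $M$ is a robust $L$-CLF.

Its epigraph is $\{(x,y)\mid\exists t\in[0,1]:x\in tP,\ y\ge C_Lt\}$. Homogenizing the representation of $P$ describes this set with three additional inequalities.

*Part II: parameters for the lower bound.* Every bounded convex set $P\subseteq\mathbb R^n$ with non-empty interior has $\operatorname{sdp}(P)\ge\sqrt n$. Indeed, the directions $(x,y)$ that preserve the equations in (2) project onto $\mathbb R^n$. Those that also preserve $F$ project to zero, by boundedness. Hence $n\le d^2$.

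For sufficiently small $c$, this proves the claim when $\rho<192b/\alpha$, using any system that satisfies Assumption 1. Assume now that $\rho\ge192b/\alpha$, and set

$$p=\lfloor\log m\rfloor,\qquad s=\left\lfloor\frac{\log n}{30b+20}\right\rfloor,\qquad T=\left\lfloor\frac{s}{8\vartheta}\right\rfloor,\qquad k=\left\lfloor\frac{pT}{b}\right\rfloor.$$

For large $n_0$ and small $c$, we have $s\ge k_0$ and $\vartheta\le s/8$. Then $T\ge1$ and $T\ge s/(16\vartheta)$, which gives $\rho s/32\le pT\le\rho s$. Therefore

$$k\ge\frac{\rho s}{64b}\ge\frac{3s}{\alpha},\qquad\lambda^{2T+2}\ge2^{-4T\vartheta}\ge2^{-s/2}.\tag{7}$$

Let $g^{(s)}=N^{-1}\sum_{j=1}^N\sigma_jz^{S_j}$ be the polynomial from Lemma 1. Index the coordinates of $\mathbb R^q$ by the pairs $(j,a)$ with $a\in\mathbb F^{S_j}$. Then

$$q\le2(k+1)2^{(3b+2)s}\le2(k+1)n^{1/10}.$$

Since $k,T\le\rho s$, we have $(2T+2)q=O(n^{2/3+1/10}\log^2n)$. This is less than $n$ for large $n_0$.

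*Part III: the system.* For $\xi\in\mathbb F^k$, let $Z(\xi)$ be the diagonal $q\times q$ matrix with entries $(-1)^{\langle a,\xi_{S_j}\rangle}$. Note that $Z(\xi+\xi')=Z(\xi)Z(\xi')$. Let $H$ be block diagonal with entries

$$H_{(j,a),(j,a')}=\sigma_jN^{-1}2^{-b|S_j|}(-1)^{\langle a,a'\rangle}.$$

The $(j,a)$ entry of $HZ(\xi)\mathbf 1$ equals $\sigma_j/N$ if $a=\xi_{S_j}$, and zero otherwise. Hence

$$\mathbf 1^\top Z(\eta)HZ(\xi)\mathbf 1=g^{(s)}(z(\xi,\eta)).\tag{8}$$

Split the $bk$ bit positions of a word into $T$ groups of at most $p$ positions. For a symbol $\omega\in\{0,1\}^p$, let $\iota_t(\omega)$ be the word that carries the leading bits of $\omega$ in group $t$ and zeros elsewhere. Every word has the form $\sum_{t=1}^T\iota_t(\omega_t)$.

As in the reduction of [10], arrange the state in layers $x^{(0)},\dots,x^{(2T+1)}\in\mathbb R^q$. For each symbol $\omega$, define $y=\hat A_\omega x$ by

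$$\begin{aligned}
y^{(0)}&=2^{s-1}\mathbf 1\mathbf 1^\top x^{(2T+1)},& y^{(t)}&=Z(\iota_t(\omega))\,x^{(t-1)},\\
y^{(T+1)}&=Hx^{(T)},& y^{(T+1+t)}&=Z(\iota_t(\omega))\,x^{(T+t)},
\end{aligned}$$

for $t=1,\dots,T$. The system matrices are the $2^p\le m$ matrices $\lambda\hat A_\omega$, padded with zeros to order $n$. A scalar input acts on one of the padding coordinates. Take $\mathbb X=[-1,1]^n$ and $\mathbb U=[-1,1]$.

A product of matrices $\hat A_\omega$ carries each layer around the cycle of layer maps. Between two consecutive occurrences of the rank-one map stands a matrix $Z(\eta)HZ(\xi)$. By (8), each such round contributes the scalar $2^{s-1}g^{(s)}(z(\xi,\eta))\in[-1,1]$.

The products are therefore uniformly bounded. The supremum of $\|\hat A_{\omega_j}\cdots\hat A_{\omega_1}x\|_\infty$ over all products, including the empty one, is a norm that no $\hat A_\omega$ increases. Its unit ball lies in $\mathbb X$ and is $\lambda$-contractive with $u=0$. Thus Assumption 1 holds.

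*Part IV: an arbitrary RCI set.* Let $P$ be RCI with non-empty interior. Then

$$R=\sup_{x\in P}|\mathbf 1^\top x^{(2T+1)}|\in(0,\infty).$$

Choose a point of $P$ at which $r=\mathbf 1^\top x^{(2T+1)}$ satisfies $|r|\ge R/2$. Apply one arbitrary symbol, followed by $T$ symbols spelling $\xi$, with inputs that keep the state in $P$. The resulting point $x_\xi\in P$ has

$$x_\xi^{(T)}=\lambda^{T+1}2^{s-1}r\,Z(\xi)\mathbf 1.$$

Next, start from any $x\in P$, and apply one arbitrary symbol followed by $T$ symbols spelling $\eta$. The last layer becomes $\lambda^{T+1}Z(\eta)Hx^{(T)}$. By the definition of $R$, the function

$$\ell_\eta(x)=1-\operatorname{sign}(r)R^{-1}\lambda^{T+1}\,\mathbf 1^\top Z(\eta)Hx^{(T)}$$

takes values in $[0,2]$ on $P$. By (8), the functions in Theorem 2 are

$$f_\xi=1-\frac{|r|}{R}\lambda^{2T+2}2^{s-1}g^{(s)}.$$

From (7) and $s\ge8$, we get $\tilde{\mathbb E}f_\xi\le1-2^{s/2-2}\le-1$. Theorem 2 now gives

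$$\operatorname{sdp}(P)\ge2^{k-1}-1\ge2^{k/2}\ge2^{\rho s/(128b)}\ge n^{c(1+\rho)}$$

for sufficiently small $c$. The statement about CLFs follows from (3). ∎

**Remark 2.** The input plays no role in this example, so the lower bound already holds for stability analysis. It requires neither a large domain nor any accuracy with respect to a value function.

### 5.2 Additive Disturbances

Now let $\mathbb D=\{(A,B)\}\times\mathbb W$. The dynamics can no longer multiply the state by the uncertainty. In the following construction, the constraints force the controller to supply the nonlinear terms.

**Theorem 4.** *There are absolute constants $c,C,\varepsilon_0>0$ and $\kappa_0>1$ such that the following statements hold for all $\varepsilon\in(0,\varepsilon_0]$ and all $m=2^p$ with integer $p\ge1$.*

1. *Let $\mathbb X$ and $\mathbb U$ be polytopes with $h$ inequalities in total, and let $\mathbb W$ have $m$ vertices. If some $(1-\varepsilon)$-contractive set contains $\kappa_0^{-1}\mathbb X$, then there is an RCI polytope $P$ with $\operatorname{lp}(P)\le h\,m^{C/\varepsilon}$.*

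2. *There is a system satisfying these hypotheses for which every RCI set $P$ has*
$$\operatorname{sdp}(P)\ge m^{c/\varepsilon}.$$
*The same bound holds for the epigraph of every robust $L$-CLF. In this system, $A$ is nilpotent, $\mathbb W$ is a $p$-dimensional cube, the origin is interior to $\mathbb X\times\mathbb U$, and $n,n_u,h\le Cp/\varepsilon^2$.*

*In particular, the lower bound is $2^{\Omega(n)}$ for $\varepsilon=\varepsilon_0$. For a scalar disturbance and $\varepsilon\to0$, it is $2^{\Omega(\sqrt n)}$.*

**Proof.** Set $\beta=2^{-3b-6}$ and $\kappa_0=6/\beta$. The first statement follows from Theorem 1. For the second, put

$$T=\left\lfloor\frac{\beta}{24\varepsilon}\right\rfloor,\qquad k=\left\lfloor\frac{pT}{b}\right\rfloor,$$

and choose $\varepsilon_0$ so small that $T\ge bk_0$. Let $g_j=\sigma_jz^{S_j}$, $j=1,\dots,N=8k$, satisfy (4) and (5). For $a,a'\in\mathbb F^{S_j}$, define

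$$\chi_j(a,a')=\tfrac12\big(1+\sigma_j(-1)^{\langle a,a'\rangle}\big)\in\{0,1\}.$$

*Part I: the system.* The disturbance is $v_t\in[-1,1]^p$. The input $u_t=(\mu_t,\nu_t)$ has components $\mu_t^{j,a}$, for $a\in\mathbb F^{S_j}$, and $\nu_t^j$. The set $\mathbb U$ restricts each component to $[0,1]$. The state consists of three shift registers,

$$x_{t+1}=(v_t,\dots,v_{t-T};\ \mu_t,\dots,\mu_{t-T-1};\ \nu_t).$$

Thus $A$ is a nilpotent shift, and $\mathbb W$ is a cube in the first $p$ coordinates.

Let $\omega_t$ consist of the first $bk$ entries of $(v_{t-T},\dots,v_{t-1})$. A sign vector $\omega$ *encodes* the word with bits $(1-\omega_i)/2$. Define the affine functions

$$D_{j,a}(\omega)=\tfrac12\sum_i\big(1-(-1)^{a_i}\omega_i\big),$$

where $i$ runs over the $3b$ bit positions belonging to $S_j$. If $\omega$ encodes $\xi$, then $D_{j,a}(\omega)$ is the Hamming distance between $a$ and $\xi_{S_j}$.

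The condition $x_{t+1}\in\mathbb X$ consists of $\|x_{t+1}\|_\infty\le2$ and, for all $j$ and $a$,

$$\mu_t^{j,a}+D_{j,a}(\omega_t)\ge1-\tfrac1{24},\tag{9}$$

$$\nu_t^j+D_{j,a}(\omega_t)\ge\sum_{a'}\chi_j(a',a)\,\mu_{t-T-1}^{j,a'}-\tfrac1{24},\tag{10}$$

$$\frac1N\sum_j\nu_t^j\le\tfrac34+\tfrac1{24}.\tag{11}$$

All variables in these inequalities are coordinates of $x_{t+1}$. Since $b$ is a constant and $k\le pT$, the numbers $n$, $n_u$ and $h$ are $O(pT^2)$.

*Part II: a contractive set.* Consider any two-sided sequence of sign vectors $v_t$, and let $\omega_t$ encode $\xi^t$. Use the inputs

$$\mu_t^{j,a}=\begin{cases}1&\text{if }a=\xi^t_{S_j},\\0&\text{otherwise,}\end{cases}\qquad\nu_t^j=\chi_j\big(\xi^{t-T-1}_{S_j},\xi^t_{S_j}\big).$$

They depend only on disturbances before time $t$. The resulting states form a finite subset of $[-1,1]^n$. They satisfy (9)–(11) even without the terms $\frac1{24}$; for (11), this follows from (5).

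Let $X_0$ be their convex hull. Each generating state has an input that leads to a generating state for every next sign vector. By convexity, $X_0$ is RCI.

Put $\tau=\beta/(2T+4)$ and $\mathbb B=[-1,1]^n$. Let $\mathcal E$ be the centered box with radius $(T+2+i)\tau$ in every coordinate at position $i$ of its register, where $1\le i\le T+2$. Then

$$\tfrac\beta2\mathbb B\subseteq\mathcal E\subseteq\beta\mathbb B,\qquad A\mathcal E\oplus\tau\mathbb B\subseteq\mathcal E.$$

The coefficients of each inequality (9)–(11) have absolute sum at most $2^{3b+1}$, and $2^{3b+1}\beta<\frac1{24}$. Hence $X=X_0\oplus\mathcal E$ lies in $\mathbb X$. At a point of $X$, use the input of its $X_0$-component. Every successor $y$ then satisfies

$$y+\tau\mathbb B\subseteq X.\tag{12}$$

Let $(\bar x,\bar u)$ be the mean of the generating states and inputs under independent uniform signs. Then $\bar x\in X_0$ and $\bar x=A\bar x+B\bar u$. Each input component takes both values $0$ and $1$ with positive probability, so $\bar u$ is interior to $\mathbb U$.

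Since $\mathbb X-\bar x\subseteq3\mathbb B$, we have $\kappa_0^{-1}(\mathbb X-\bar x)\subseteq\frac\beta2\mathbb B\subseteq X-\bar x$. Moreover, (12) gives

$$(1+\tau/3)(y-\bar x)\in X-\bar x.$$

Finally, $(1+\tau/3)^{-1}\le1-\tau/4\le1-\beta/(24T)\le1-\varepsilon$. After moving the origin to $(\bar x,\bar u)$, all hypotheses hold. This translation does not affect sizes, so we keep the original coordinates below.

*Part III: an arbitrary RCI set.* Let $P$ be RCI. Throughout, use inputs that keep the state in $P$.

Start from a point of $P$ at time zero. Choose $v_0,\dots,v_{T-1}$ so that $\omega_T$ encodes $\xi$, and choose $v_T$ arbitrarily. Call the state at time $T+1$ $x_\xi$. By (9), its newest $\mu$-entry $\mu(\xi)$ satisfies

$$\mu(\xi)\ge0,\qquad\mu^{j,\xi_{S_j}}(\xi)\ge\tfrac{23}{24}.\tag{13}$$

Next, regard an arbitrary $x\in P$ as the state at time $T+1$, and let $\mu$ be its newest $\mu$-entry. Choose $v_{T+1},\dots,v_{2T}$ so that $\omega_{2T+1}$ encodes $\eta$, and take one further step. Constraints (10) and (11), with $t=2T+1$ and $a=\eta_{S_j}$, give

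$$\ell_\eta(x):=\frac56-\frac1N\sum_j\sum_{a'}\chi_j(a',\eta_{S_j})\,\mu^{j,a'}\ge0.$$

Thus $\ell_\eta$ is non-negative on $P$, and $\ell_\eta(x_\xi)\le1$ by (13).

Fix $\xi\in\mathbb F_*^k$ and condition on $z(\xi,\eta)=z$. For a letter $a_i\in\mathbb F$, the conditional mean of $(-1)^{\langle a_i,\eta_i\rangle}$ is $1$ if $a_i=0$, is $z_i$ if $a_i=\xi_i$, and is zero otherwise.

The conditional mean of $\chi_j(a',\eta_{S_j})$ is therefore $\frac12$ or $\frac12(1+\sigma_jz^S)$ for some $S\subseteq S_j$. In either case, $\tilde{\mathbb E}$ is non-negative on it. For $a'=\xi_{S_j}$, it equals $\frac12(1+g_j)$, on which $\tilde{\mathbb E}$ is one. With (13), we conclude that

$$\tilde{\mathbb E}f_\xi\le\frac56-\frac{23}{24}=-\frac18.$$

Theorem 2 yields $\operatorname{sdp}(P)\ge2^{k-3}-1\ge2^{k/2}$. Since $k=\Omega(p/\varepsilon)$, this is the claimed bound. The statement about CLFs follows from (3). ∎

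## 6 Consequences for CLF and MPC Design

### 6.1 Robust MPC

Consider a controller that solves an optimization problem at every step, with an arbitrary objective. Suppose its constraints consist of linear equations and LMIs of total order $d$, jointly affine in the measured state, the internal controller state (if any), and the decision variables.

Call the controller *recursively feasible* if feasibility of this problem implies three things: $x\in\mathbb X$, the applied input lies in $\mathbb U$, and the next problem is feasible for every realization of the uncertainty.

**Corollary 1.** *For the system in Theorem 4(2), every such recursively feasible controller that is feasible at even one state has $d\ge m^{c/\varepsilon}$. For the system in Theorem 3(2), every such controller that is feasible on a non-empty open set has $d\ge n^{c(1+\rho)}$.*

**Proof.** Let $P$ be the set of states at which the problem is feasible for some internal state. This set has a representation (2) of order $d$. It is bounded because $\mathbb X$ is bounded, and it is RCI by recursive feasibility. ∎

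The corollary places no restriction on the horizon, terminal set, tube geometry or feedback parameterization. It also allows unlimited offline computation.

### 6.2 Parameterized CLFs

A configuration-constrained epigraph with $\mathsf f$ facets and $\mathsf v$ vertices has $\operatorname{lp}(\operatorname{epi}(M))\le\min\{\mathsf f,\mathsf v+1\}$. Both counts in the robust design program of [1] are therefore subject to the lower bounds, however the template is chosen. Adding auxiliary variables to avoid the double description does not remove them.

The same holds for the number of units in an input-convex ReLU network [24] that has a sublevel set to which Theorem 3(2) or 4(2) applies. Each unit contributes two inequalities to a representation of that set.

**Remark 3.** Theorem 3 also covers sum-of-squares certificates that are not convex. Let $V$ be a form of degree $2r$ such that $V-\|x\|_2^{2r}$ and all $V-V\circ A^l$ are sums of squares. Consider the linear functionals $\mathcal L$ on polynomials of degree at most $2r$ that are non-negative on squares and satisfy $\mathcal L1=1$ and $\mathcal LV\le1$.

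Their first moments form a convex set with a representation of order $\binom{n+r}{r}+1$. This set contains $\{V\le1\}$ and is invariant under every $A^l$. It lies in $[-1,1]^n$, because $(\mathcal Lx_i)^{2r}\le\mathcal Lx_i^{2r}\le1$.

For the system in Theorem 3(2), this forces $r=\Omega(\rho)$. Since degree $O(1+\rho)$ suffices [13], that hierarchy is also worst-case optimal, up to a constant in the exponent, in the stated parameter range.

## 7 Conclusions

In the two settings studied here, the worst-case size of a robust CLF or invariant set is polynomially related to the size of a scenario tree. This remains true if arbitrary auxiliary variables and semidefinite constraints are allowed. Consequently, every recursively feasible robust MPC formulation of the LMI type considered here and of polynomial size is infeasible on some systems that have a contractive set with a fixed rate.

The constants obtained are poor, and the examples are selected by a probabilistic argument. The theorems are worst-case statements and do not exclude small CLFs for structured plants. They also do not cover non-convex online problems, or controllers whose safety does not rest on recursive feasibility.
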